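\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Stage-Robust Preconditioners with a Single Real Shift for Implicit Runge--Kutta and Runge--Kutta--Nystr\"om Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clines, Howle, and Long (2022) proved that a class of block preconditioners for the stage equations of $u_t=-\mathcal Ku+g$ and $u_{tt}=-\mathcal Ku+g$, with $\mathcal K$ symmetric, elliptic and nonnegative, gives condition numbers bounded independently of the mesh size and the timestep. Their bounds depend on the number of stages $s$. We construct a preconditioner for which the condition number tends to $1$ as $s\to\infty$, uniformly in the mesh size, the timestep and the coefficients. It needs $2s+o(s)$ solves for Gauss--Legendre methods and their Nystr\"om versions, and $4s+o(s)$ for Radau IIA methods. All solves use the same real backward Euler type matrix. The result extends to negative reaction coefficients under a mesh-independent timestep restriction and, for the first-order equation in the $L^2$ norm, to advection. For Gauss--Legendre Nystr\"om methods we also prove two lower bounds. If the Butcher matrix is replaced by any matrix with real eigenvalues, as in the Jacobi, Gauss--Seidel, LD and DU preconditioners, then the worst-case condition number grows at least linearly in $s$. Moreover, any preconditioner built from real shifted solves, with coefficients depending only on $s$, needs $2s-o(s)$ solves for this condition number to tend to $1$. The leading constant $2$ is therefore optimal for these methods.
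\end{abstract}

\section{Introduction}

Fully implicit Runge--Kutta (IRK) and Runge--Kutta--Nystr\"om (IRKN) methods combine unconditional stability with arbitrarily high order. The price is a linear system that couples all $s$ stages, and one would like to solve it with nothing more than a solver for a real backward Euler matrix. Mardal, Nilssen, and Staff \cite{MNS} showed that block preconditioners of this kind are order optimal for parabolic problems: the condition number is bounded independently of the mesh size $h$ and the timestep $h_t$. Clines, Howle, and Long \cite{CHL} extended this to hyperbolic problems and IRKN methods. Their theorem applies whenever the Butcher matrix and the matrix replacing it are weakly positive definite, and they apply it to the LD and DU preconditioners of Rana \emph{et al.}\ \cite{Rana}. Its constants depend on both matrices, hence on $s$, and the condition numbers they report for hyperbolic problems grow with $s$.

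Several later or parallel works bear on this dependence. Spectra of block preconditioned systems are analyzed in \cite{DSN,GO} and, for wave equations, in \cite{OR}. For symmetric parabolic problems, Smears \cite{Smears} obtained a condition number at most $4$, for every polynomial degree, for a symmetrized form of the discontinuous Galerkin timestep. For general dissipative operators, Southworth \emph{et al.}\ \cite{SKPD} use real shifts to precondition the quadratic factors of the characteristic polynomial of the inverse Butcher matrix. Their sharp bound for the factor with roots $z,\bar z$ is $|z|/\Re z$, which is small for few stages but grows with $s$. We know of no earlier bound for hyperbolic problems that is uniform in $s$, $h$ and $h_t$ and uses $O(s)$ real shifted solves.

In this paper we prove such a bound, and show that it is out of reach of the triangular preconditioners of \cite{CHL}. Let $\Omega\subset\RR^d$ be a bounded polygonal domain and $\mu\in\{1,2\}$. We consider
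\begin{equation}\label{eq:pde}
\partial_t^\mu u=-\mathcal Ku+g,\qquad \mathcal Ku:=-\nabla\cdot(\alpha\nabla u)+\mathbf w\cdot\nabla u+\beta u,
\end{equation}
with $\alpha>0$, homogeneous Dirichlet or Neumann conditions, and $\mathbf w=0$ if $\mu=2$. The setting of \cite{CHL} is $\mathbf w=0$, $\beta\ge0$. In that setting our results are the following.
\begin{enumerate}
\item For Gauss--Legendre methods and either value of $\mu$, a preconditioner using
\[
2s+O\big(s^{5/6}\log^{1/2}(s/\varepsilon)+s^{2/3}\log(s/\varepsilon)\big)
\]
solves with one real matrix brings the stage operator within $\varepsilon$ of the identity in norm. The implied constant is absolute. For Radau IIA methods the count is doubled (Theorem \ref{thm:main}).
\item For Gauss--Legendre IRKN methods, replacing the Butcher matrix by a matrix with real eigenvalues gives a worst-case condition number at least a constant times $s$. In the norm weighted by the quadrature weights, order $s$ is attained (Theorem \ref{thm:class}).
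\item For the same methods, $2s-o(s)$ real shifted solves are necessary for the worst-case condition number to tend to $1$, if the coefficients of the preconditioner depend only on $s$ (Theorem \ref{thm:count}).
\end{enumerate}
Theorem \ref{thm:main} also treats advection (for $\mu=1$, in the $L^2$ norm) and negative $\beta$ (under a timestep restriction). Both were left open in \cite{CHL}.

The construction draws on known ideas. A Cayley transform with one shift is the basis of Smith's iteration for Sylvester equations \cite{Smith}, and ADI-type preconditioners for stage equations were proposed by Chen \cite{Chen}. Such iterations need $s$ solves per sweep. We avoid this factor by embedding the Cayley transform of the Butcher matrix in a shift, which is a truncation of the classical model of a contraction \cite{SNF}. The embedding is cheap because the Butcher matrix is a low-rank perturbation of a skew-symmetric matrix, a structure used in a different way by Durastante and Mazza \cite{DM}.

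Section \ref{sec:disc} fixes the discretization. The preconditioner is defined and analyzed in section \ref{sec:prec}, the lower bounds are stated in section \ref{sec:lower}, and section \ref{sec:concl} lists what remains open. The longer proofs are in the appendices.

\section{Time and space discretization}\label{sec:disc}

Throughout, $c>0$ denotes an absolute constant that may change from line to line, and the constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ are absolute. We put
\[
\nu:=s+\tfrac12,\qquad \gamma:=2s+1 .
\]

\subsection{Implicit Runge--Kutta methods}

Let $\hat A$, $b_i$, $c_i$ be the coefficients of the $s$-stage Gauss--Legendre or Radau IIA method. As in \cite{CHL}, we use this method when $\mu=1$, and the IRKN method obtained from it by indirect collocation when $\mu=2$. The Butcher matrix is thus $A=\hat A^\mu$.

Let $W\in\RR^{s\times s}$ contain the values at the nodes $c_i$ of the orthonormal Legendre polynomials on $[0,1]$ of degrees $0,\dots,s-1$. The $W$-transformation \cite[\S IV.5]{HW} states that $W^T\operatorname{diag}(b_i)W=I$ and
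\begin{equation}\label{eq:X}
X:=W^{-1}\hat AW=
\begin{cases}
S+\frac12e_0e_0^T&\text{(Gauss--Legendre)},\\[2pt]
S+\frac12e_0e_0^T+\frac1{4s-2}e_{s-1}e_{s-1}^T&\text{(Radau IIA)}.
\end{cases}
\end{equation}
Here $e_0,\dots,e_{s-1}$ are the unit vectors, and $S$ is skew-symmetric and tridiagonal with $S_{k,k-1}=1/(2\sqrt{4k^2-1})$. Hence
\begin{equation}\label{eq:G}
X+X^T=GG^T,\qquad G\in\RR^{s\times r},
\end{equation}
where $r=1$ and $G=e_0$ for Gauss--Legendre, and $r=2$ and $G=[\,e_0,\ (2s-1)^{-1/2}e_{s-1}]$ for Radau IIA.

\subsection{Finite element discretization}

Let $M$ and $F$ be the mass matrix and the Galerkin matrix of $\mathcal K$ on any conforming finite element space. The matrix of the stage equations is
\[
\cA_h=I\otimes M+h_t^\mu A\otimes F .
\]
We use only the following properties.
\begin{quote}
\textbf{(H)} $M$ is symmetric positive definite. For some $\beta_0\ge0$ we have $v^TFv\ge-\beta_0\,v^TMv$ for all real $v$. If $\mu=2$, then $F$ is symmetric.
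\end{quote}
Integration by parts shows that (H) holds for \eqref{eq:pde} if $\beta-\frac12\nabla\cdot\mathbf w\ge-\beta_0$ in $\Omega$ and $\mathbf w\cdot\hat{\mathbf n}\ge0$ on the Neumann boundary. In the setting of \cite{CHL} it holds with $\beta_0=0$. We write $\tau:=h_t\beta_0^{1/\mu}$.

We call the $L^2$ norm $(v^TMv)^{1/2}$ \emph{admissible}. If $F$ is symmetric, we also call admissible every Hilbert norm in which $M^{-1}F$ is self-adjoint. This includes the norm $(v^T(M+h_t^\mu F)v)^{1/2}$ of \cite{CHL}. Given an admissible norm, stage vectors are measured in the \emph{plain} norm, as in \cite{CHL}, or in the \emph{weighted} norm:
\[
\|\mathbf k\|^2=\sum_i\|k_i\|^2,\qquad \|\mathbf k\|_b^2=\sum_ib_i\|k_i\|^2 .
\]
The weighted norm is the plain norm of $(W^{-1}\otimes I)\mathbf k$. Since $1\le b_i^{-1}=\sum_kW_{ik}^2\le\sum_{k<s}(2k+1)=s^2$, the induced operator norms satisfy
\begin{equation}\label{eq:norms}
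\|\cdot\|\le s\,\|\cdot\|_b .
\end{equation}
For matrices acting only on stage or step indices, $\|\cdot\|$ is the spectral norm.

\section{Analysis of the stage equations and preconditioner}\label{sec:prec}

Define
\[
C:=(\gamma X-I)(\gamma X+I)^{-1},\qquad Y:=\sqrt{2\gamma}\,G^T(\gamma X+I)^{-1}.
\]
From \eqref{eq:G} we get
\begin{equation}\label{eq:defect}
I-C^TC=Y^TY,\qquad \gamma(I-C)X=I+C .
\end{equation}
In particular $\|C\|\le1$ and $\|Y\|\le1$. For $N\ge1$, let $E\in\RR^{rN\times s}$ have the block rows $YC^{N-1},\dots,YC,Y$, in this order. Let $Z\in\RR^{rN\times rN}$ be the block lower shift, with $r\times r$ identity blocks on its first block subdiagonal. Our preconditioner, written as an approximate inverse of $\cA_h$, is
\begin{equation}\label{eq:B}
\begin{aligned}
\cB_N&:=(WE^T\otimes I)\;\cT^{-1}\;\big(E(I-C)^\mu W^{-1}\otimes I\big),\\
\cT&:=(I-Z)^\mu\otimes M+(h_t/\gamma)^\mu(I+Z)^\mu\otimes F .
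\end{aligned}
\end{equation}
The matrix $\cT$ is block lower triangular, and every diagonal block equals
\[
M_\gamma:=M+(h_t/\gamma)^\mu F .
\]
Solving with $\cT$ amounts to $r$ independent runs of $N$ steps of size $2h_t/\gamma$, using the Crank--Nicolson scheme if $\mu=1$ and the average-acceleration Newmark scheme if $\mu=2$. Thus $\cB_N$ costs $rN$ solves with $M_\gamma$, $O(N)$ products with $M$ and $F$, and $O(Ns)$ vector updates. The small matrices in \eqref{eq:B} depend only on the method and on $N$.

\begin{theorem}\label{thm:main}
Let the base method be Gauss--Legendre or Radau IIA, let $\mu\in\{1,2\}$, and assume \textup{(H)}. The following statements hold for every admissible norm, in both the plain and the weighted stage norm.
\begin{enumerate}
\item[(a)] Let $\beta_0=0$, $s\ge1$, $0<\varepsilon\le\frac12$ and $L:=\log(s/\varepsilon)$. There is an integer
\[
N\le 2s+O\big(s^{5/6}L^{1/2}+s^{2/3}L\big),
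\]
depending only on $s$ and $\varepsilon$, such that for all $h_t>0$
\[
\|I-\cB_N\cA_h\|\le\varepsilon,\qquad\text{and so}\qquad \kappa(\cB_N\cA_h)\le\frac{1+\varepsilon}{1-\varepsilon}.
\]
\item[(b)] Let $0<\vartheta\le1$, $\tau_0\ge0$ and $N=\lceil(2+\vartheta)s\rceil$. There is $s_0=s_0(\vartheta,\tau_0)$ such that, whenever $s\ge s_0$ and $h_t\beta_0^{1/\mu}\le\tau_0$,
\[
\|I-\cB_N\cA_h\|\le\exp(-c\,\vartheta^2s^{1/3}).
\]
\end{enumerate}
\end{theorem}

Taking $\varepsilon=1/3$ in (a) gives $\kappa\le2$ for every $s$ with $O(s)$ solves. Unlike a condition number bound, the estimate also controls the iteration: in the norm used, $k$ steps of left-preconditioned GMRES reduce the preconditioned residual by a factor of at least $\varepsilon^{-k}$.

The theorem rests on two statements, proved in Appendix \ref{app:upper}. The first removes the spatial problem, and the second concerns only an $s\times s$ matrix.

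\begin{proposition}\label{prop:error}
Assume \textup{(H)} and $\tau<\gamma$, and put $\chi:=(\gamma+\tau)/(\gamma-\tau)$. For every admissible norm,
\[
\|I-\cB_N\cA_h\|_b\le4N^{3/2}\chi^N\|C^N\| .
\]
\end{proposition}

\begin{lemma}\label{lem:decay}
Let $\delta:=\nu^{-2/3}/64$ and $m:=\gamma(1+4\nu^{-1/3})$. For both families of methods and all $0<\eta\le\frac12$,
\[
\|C^N\|\le\frac2{\eta\delta}\exp\Big(-\eta\delta\big(N-(1+6\eta)m\big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:norms}, the error in either stage norm is at most
\begin{equation}\label{eq:total}
\frac{8sN^{3/2}\chi^N}{\eta\delta}\exp\Big(-\eta\delta\big(N-(1+6\eta)m\big)\Big),\qquad m=2s+O(s^{2/3}).
\end{equation}
For (a) we have $\chi=1$. Take $\eta=\min(\frac12,s^{-1/6}L^{1/2})$ and $N=\lceil(1+6\eta)m+kL/(\eta\delta)\rceil$, where $k\ge1$ is an absolute constant to be chosen. Since $L\ge\log2$, this $N$ has the stated size. Also $N=O(ksL)$ and $1/(\eta\delta)=O(s)$. Using $s\le e^L$ and $L\le e^L$, we bound \eqref{eq:total} by $O(k^{3/2})e^{(5-k)L}$. This is at most $e^{-L}\le\varepsilon$ once $k$ is large enough.

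For (b) take $\eta=\vartheta/24$. For large $s$ we have $N-(1+6\eta)m\ge\vartheta s/3$ and $\chi^N=e^{O(\tau_0)}$. The exponent in \eqref{eq:total} is then at most $-c\vartheta^2s^{1/3}$. After halving $c$, it absorbs the prefactor for $s\ge s_0$.
\end{proof}

The solves with $M_\gamma$ need not be exact.

\begin{proposition}\label{prop:inexact}
Let $F$ be symmetric positive semidefinite and use the admissible norm $(v^TM_\gamma v)^{1/2}$. Let $\tilde\cB_N$ be obtained by replacing $M_\gamma^{-1}$ in the forward substitution by a matrix $\tilde M^{-1}$ with $\|I-\tilde M^{-1}M_\gamma\|\le\varepsilon'\le1/(4N^\mu)$. With $\varepsilon_N:=4N^{3/2}\|C^N\|$,
\[
\|I-\tilde\cB_N\cA_h\|_b\le\varepsilon_N+2N^\mu\varepsilon'(1+\varepsilon_N).
\]
\end{proposition}

For example, if a multigrid cycle for $M_\gamma$ contracts at a uniform rate in this norm, then $O(\log(s/\varepsilon))$ cycles per solve suffice.

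\begin{remark}
The construction covers every Butcher matrix allowed in \cite{CHL}, though without the count in Theorem \ref{thm:main}. Let $A$ be real with no eigenvalue in $(-\infty,0]$, and let $F$ be symmetric positive semidefinite. The principal square root of $A$ has its spectrum in the open right half-plane. By Lyapunov's theorem, $A=WX^2W^{-1}$ for some real $W$ and some real $X$ with $X+X^T$ positive definite. The proof of Proposition \ref{prop:error} uses only \eqref{eq:G}, so it applies with $r=s$, with $\mu$ replaced by $2$ and $h_t$ by $h_t^{\mu/2}$, in the norm $\|(W^{-1}\otimes I)\mathbf k\|$. Here $\|C\|<1$, so $\cB_N\cA_h\to I$ geometrically in $N$, uniformly in $h$ and $h_t$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

In this section $\mu=2$, the base method is Gauss--Legendre, and $F$ is symmetric positive semidefinite.

We say that a preconditioner \emph{uses $N$ real solves} if it first applies $I\otimes M^{-1}$ and then performs a fixed finite sequence of the following operations on spatial vectors:
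\begin{itemize}
\item any number of real linear combinations and of products with $h_t^2M^{-1}F$;
\item $N$ products with matrices $(I+p_jh_t^2M^{-1}F)^{-1}$, where $p_j>0$.
\end{itemize}
All coefficients, including the $p_j$, may depend on $s$ but not on $h_t$, $M$ or $F$. The preconditioner $\cB_N$ uses $N$ real solves. Those of \cite{CHL} have the form
\begin{equation}\label{eq:P}
(I\otimes M+h_t^2P\otimes F)^{-1},
\end{equation}
and use $s$ real solves when $P$ is triangular with positive diagonal.

On an eigenvector of $h_t^2M^{-1}F$ with eigenvalue $\lambda$, the preconditioned operator acts as an $s\times s$ matrix $B(\lambda)(I+\lambda A)$, where $B$ is rational. For either stage norm, define the \emph{worst-case condition number}
\[
\kappa_*:=\sup_{\lambda>0}\big\|B(\lambda)(I+\lambda A)\big\|\;\cdot\;\sup_{\lambda>0}\big\|\big(B(\lambda)(I+\lambda A)\big)^{-1}\big\|,
\]
with $\kappa_*=\infty$ if a required inverse fails to exist. This is the best possible constant in a statement of order optimality. Indeed, it bounds the condition number for every mesh and timestep, and it is approached already by linear elements for the Dirichlet Laplacian on $(0,1)$. There the eigenvalues tend to $(\pi jh_t)^2$ as $h\to0$, and for small $h_t$ these numbers approximate any two given values of $\lambda$.

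\begin{theorem}\label{thm:class}
For every $s$ and every $P\in\RR^{s\times s}$ with real eigenvalues, the preconditioner \eqref{eq:P} satisfies $\kappa_*\ge cs$ in both stage norms. In the weighted norm there is a $P$ with positive eigenvalues for which $\kappa_*=O(s)$.
\end{theorem}

Thus no real triangular $P$, in any basis, makes the bound of \cite{CHL} uniform in $s$ for the wave equation. This includes all five preconditioners tested there.

\begin{theorem}\label{thm:count}
Suppose that for each $s$ a preconditioner uses $N_s$ real solves, and that $\kappa_*\to1$ as $s\to\infty$ in either stage norm. Then $\liminf_{s\to\infty}N_s/s\ge2$.
\end{theorem}

Theorem \ref{thm:main}(a) with $\varepsilon=1/(2s)$ gives $\kappa_*\to1$ with $N_s\le 2s+O(s^{5/6}\sqrt{\log(2s)})$, so the constant $2$ is exact. Allowing different shifts does not improve it. Both theorems are proved in Appendix \ref{app:lower}.

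\section{Conclusions}\label{sec:concl}

For Gauss--Legendre and Radau IIA methods, order optimality in $h$ and $h_t$ can be strengthened to uniformity in the number of stages, for parabolic and hyperbolic problems alike, using $O(s)$ solves with one real matrix. For Gauss--Legendre IRKN methods the best preconditioner of the form \eqref{eq:P} with real spectrum has a weighted worst-case condition number of exact order $s$, whereas about twice as many solves make the condition number tend to $1$.

Some questions remain. We do not know whether fewer than $2s$ solves can give a bounded condition number that does not tend to $1$, or whether the count $4s$ for Radau IIA can be reduced. Within each run the solves are sequential. Finally, the results are theoretical and we report no timings. The constants in Lemma \ref{lem:decay} are not optimized, and in practice $N$ should be chosen by computing $\|C^N\|$ and using Proposition \ref{prop:error}.

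\appendix

\section{Proofs for section \ref{sec:prec}}\label{app:upper}

\subsection{The error operator}

\begin{proof}[Proof of Proposition \ref{prop:error}]
We conjugate by $W\otimes I$. This replaces $A$ by $X^\mu$, removes $W$ from \eqref{eq:B}, and turns the weighted norm into the plain norm.

Put $K:=(h_t/\gamma)^\mu M^{-1}F$, $t:=\tau/\gamma<1$ and $\cC:=(I-K)(I+K)^{-1}$. By (H), $\langle Kv,v\rangle\ge-t^\mu\|v\|^2$ in the $L^2$ inner product, so $I+K$ is invertible. If $\mu=1$, then $\|(I+K)v\|\ge(1-t)\|v\|$, and therefore
\[
\|(I-K)v\|^2=\|(I+K)v\|^2-4\langle Kv,v\rangle\le\Big(1+\frac{4t}{(1-t)^2}\Big)\|(I+K)v\|^2=\chi^2\|(I+K)v\|^2 .
\]
Hence $\|\cC\|\le\chi$ in $L^2$. For symmetric $F$ the same holds in every admissible norm, since $\cC$ is then self-adjoint. If $\mu=2$, then $\cC$ is self-adjoint with spectrum in $(-1,\frac12(\chi+\chi^{-1})]$. The Chebyshev polynomials of the second kind thus satisfy $\|U_n(\cC)\|\le(n+1)\chi^n$.

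For a square matrix $T$ define
\[
\Pi(T):=\begin{cases}I-T\otimes\cC,&\mu=1,\\ I-2T\otimes\cC+T^2\otimes I,&\mu=2.\end{cases}
\]
We have $M_\gamma^{-1}M=\frac12(I+\cC)$ and $(h_t/\gamma)^\mu M_\gamma^{-1}F=\frac12(I-\cC)$. With the second identity in \eqref{eq:defect}, this gives
\[
(I\otimes M_\gamma^{-1})\cT=\Pi(Z),\qquad \big((I-C)^\mu\otimes M_\gamma^{-1}\big)\cA_h=\Pi(C).
\]
Consequently
\begin{equation}\label{eq:BA}
\cB_N\cA_h=(E^T\otimes I)(E\otimes I+\cR),\qquad
\cR:=\Pi(Z)^{-1}\big[(E\otimes I)\Pi(C)-\Pi(Z)(E\otimes I)\big].
\end{equation}
The first identity in \eqref{eq:defect} telescopes to $E^TE=I-(C^N)^TC^N$. In particular $\|E\|\le1$.

Let $J\in\RR^{rN\times r}$ be the injection into the first block. The definition of $E$ gives
\[
EC-ZE=JYC^N,\qquad EC^2-Z^2E=JYC^{N+1}+ZJYC^N .
\]
Moreover $\Pi(Z)^{-1}=\sum_{n<N}Z^n\otimes\cC^n$ if $\mu=1$, and $\Pi(Z)^{-1}=\sum_{n<N}Z^n\otimes U_n(\cC)$ if $\mu=2$. Using $U_n(x)=2xU_{n-1}(x)-U_{n-2}(x)$ and $U_{-1}=0$, we find that block row $n\in\{1,\dots,N\}$ of $\cR$ equals
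\[
-YC^N\otimes\cC^n\quad(\mu=1),\qquad
YC^{N+1}\otimes U_{n-1}(\cC)-YC^N\otimes U_n(\cC)\quad(\mu=2).
\]
Each block row has norm at most $3N\chi^N\|C^N\|$, so $\|\cR\|\le3N^{3/2}\chi^N\|C^N\|$. By \eqref{eq:BA}, $\|I-\cB_N\cA_h\|\le\|C^N\|^2+\|\cR\|$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:inexact}]
We keep the same coordinates. The inexact substitution inverts $\tilde\cT=\cT+I\otimes(\tilde M-M_\gamma)$. Put $\Delta:=M_\gamma^{-1}\tilde M-I$, so that $\|\Delta\|\le\varepsilon'/(1-\varepsilon')\le4\varepsilon'/3$. Since $\chi=1$, the series above give $\|\Pi(Z)^{-1}\|\le N^\mu$. Hence $\tilde\cT^{-1}\cT=(I+\Pi(Z)^{-1}(I\otimes\Delta))^{-1}$ is within $2N^\mu\varepsilon'$ of $I$. The claim follows from $\tilde\cB_N\cA_h=(E^T\otimes I)\tilde\cT^{-1}\cT(E\otimes I+\cR)$ and $\|\cR\|\le\varepsilon_N$.
\end{proof}

\subsection{The eigenvalues of the Butcher matrix}

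The reverse Bessel polynomials are defined by $\theta_0=1$, $\theta_1=1+x$ and $\theta_{k+1}=(2k+1)\theta_k+x^2\theta_{k-1}$. Write $\theta=\theta_s$. We use the classical identities \cite{Gross}
\begin{equation}\label{eq:ode}
\theta'=\theta-x\theta_{s-1},\qquad x\theta''-2(x+s)\theta'+2s\theta=0 .
\end{equation}
The second says that $f(x):=\theta(x)e^{-x}x^{-s}$ solves $f''=(1+s(s+1)/x^2)f$. We also use the formula for the modulus of a spherical Hankel function \cite[\S10.49(iv)]{DLMF}, which for real $y\ne0$ reads
\begin{equation}\label{eq:psi}
\psi(y):=\frac{\theta(iy)\theta(-iy)}{y^{2s}}=\sum_{j=0}^s4^{-j}\binom{2j}j\prod_{l=1}^j\frac{\nu^2-(l-\frac12)^2}{y^2}.
\end{equation}

Expanding the tridiagonal determinant shows that $\det(I+2xX)=q(x)/q(0)$, where $q=\theta$ for Gauss--Legendre and $q=\theta+x\theta_{s-1}=2\theta-\theta'$ for Radau IIA. Let $-x_1,\dots,-x_s$ be the zeros of $q$. The eigenvalues of $X$ are $1/(2x_j)$, so $\Re x_j\ge0$ by \eqref{eq:G}. By \eqref{eq:psi}, $\theta$ has no zero on the imaginary axis.

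Put $\Phi(y):=\Re(\theta'/\theta)(iy)=\frac{d}{dy}\arg\theta(iy)$. The function $y\mapsto f(iy)$ solves a real second-order equation without first-order term. Hence $|f(iy)|^2\frac d{dy}\arg f(iy)=\psi(y)(\Phi(y)-1)$ is constant, and letting $y\to\infty$ shows that the constant is $-1$. For $|y|>\nu$, \eqref{eq:psi} gives $\psi(y)\le(1-\nu^2/y^2)^{-1}$. Therefore
\begin{equation}\label{eq:Phi}
0<\Phi(y)=1-\frac1{\psi(y)}\le\min\Big(1,\frac{\nu^2}{y^2}\Big)\le\frac{2\nu^2}{\nu^2+y^2}.
\end{equation}

That the zeros of $\theta$ lie at distance of order $s^{1/3}$ from the imaginary axis is known from uniform asymptotics \cite{Olver,DGRS}. We need a bound for every $s$, and prove one with Hille's Green transform \cite{Hille} along a rotated ray, as in complex scaling \cite{HL}.

\begin{lemma}\label{lem:zeros}
For both families of methods, $|x_j|\le3\nu$, $\Re x_j\ge\nu^{1/3}/8$, and
\[
\sum_{j=1}^s\frac{\Re x_j}{|x_j+iy|^2}\le(1+4\nu^{-1/3})\frac{2\nu^2}{\nu^2+y^2}\qquad(y\in\RR).
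\]
\end{lemma}

\begin{proof}
\emph{Gauss--Legendre.} The sum equals $\Phi(y)$, so the last bound follows from \eqref{eq:Phi}. Identity \eqref{eq:psi} extends to complex $y$ and gives $|\psi(y)-1|\le1/3$ for $|y|\ge2\nu$. Hence $|x_j|<2\nu$.

By \eqref{eq:ode} the zeros of $\theta$ are simple, and each zero $z$ satisfies Stieltjes' relation $z+s=\sum_{z'\ne z}z/(z-z')$, where $z'$ runs over the other zeros. If $z$ has least modulus, every term has real part at most $\frac12$, so $\Re z\le-(s+1)/2$. Thus all zeros have modulus at least $(s+1)/2$.

Now let $z=-a+iy_0$ be any zero. Then $a>0$, and by symmetry we may assume $y_0\ge0$. We claim that
\begin{equation}\label{eq:gap}
a\ge a_0:=\nu^{1/3}/4 .
\end{equation}
If $y_0\le a$, then $a\ge(s+1)/(2\sqrt2)\ge a_0$. Otherwise $y_0\ge(s+1)/(2\sqrt2)$. Put $x(t)=z+e^{i\pi/4}t$ and $\phi(t)=f(x(t))$ for $t\ge0$. Then $\phi(0)=0$, both $\phi$ and $\phi'$ decay exponentially, and $\phi''=i(1+s(s+1)/x^2)\phi$. Multiplying by $\bar\phi$, integrating, and taking real parts gives
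\[
\int_0^\infty|\phi'|^2dt=s(s+1)\int_0^\infty\Im(x^{-2})\,|\phi|^2dt .
\]
Here $\Im(x^{-2})=-2\Re x\,\Im x/|x|^4$ is nonpositive for $t\ge\sqrt2a$ and at most $2a/y_0^3$ for smaller $t$. Also $|\phi(t)|^2\le t\int_0^\infty|\phi'|^2$. It follows that $1\le2s(s+1)a^3/y_0^3$. Hence $a\ge(s+1)^{1/3}/(2\sqrt2\cdot2^{1/3})\ge a_0$, which proves \eqref{eq:gap}.

\emph{Radau IIA.} Let $-\tilde x_j$ be the zeros of $\theta$, and put $\varphi:=\theta'/\theta=\sum_j(x+\tilde x_j)^{-1}$, so that $q=\theta\,(2-\varphi)$. For $|x|\ge3\nu$ we have $|\varphi|\le s/\nu<1$, so $q(x)\ne0$. Let $x=-a+iy$ with $0\le a<a_0/2$, and put $t_j=1-a/\Re\tilde x_j\in(\frac12,1]$. Then
\[
\Re\frac1{x+\tilde x_j}\le\frac1{t_j}\Re\frac1{iy+\tilde x_j},
\]
so $\Re\varphi(x)<2\Phi(y)\le2$ and again $q(x)\ne0$. This proves the first two bounds. On the imaginary axis we have $|2-\varphi|\ge2-\Phi\ge1$ and $|\varphi'|\le\sum_j|iy+\tilde x_j|^{-2}\le\Phi/a_0$. The sum in the lemma therefore satisfies
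\[
\Re\frac{q'}q(iy)=\Re\Big(\varphi-\frac{\varphi'}{2-\varphi}\Big)(iy)\le(1+1/a_0)\,\Phi(y),
\]
and \eqref{eq:Phi} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:decay}}

The eigenvalues of $C$ are $a_j=(\nu-x_j)/(\nu+x_j)$. By Lemma \ref{lem:zeros},
\[
1-|a_j|^2=\frac{4\nu\Re x_j}{|\nu+x_j|^2}\ge\frac{\nu^{-2/3}}{32},\qquad\text{so}\qquad |a_j|\le1-\delta .
\]
For $\zeta=(\nu+iy)/(\nu-iy)$, the same lemma gives
\[
\sum_j\frac{1-|a_j|^2}{|\zeta-a_j|^2}=\frac{\nu^2+y^2}\nu\sum_j\frac{\Re x_j}{|x_j+iy|^2}\le m .
\]
By continuity this bound holds on the whole unit circle.

Let $\Theta(z):=\prod_j(z-a_j)/(1-\bar a_jz)$ and $\rho:=1-\eta\delta$. For $z=\rho\zeta$ with $|\zeta|=1$ we have $|z-a_j|\ge(1-\eta)|\zeta-a_j|$. Hence
\[
\log\frac1{|\Theta(z)|}=\frac12\sum_j\log\Big(1+\frac{(1-|a_j|^2)(1-\rho^2)}{|z-a_j|^2}\Big)\le\frac{\eta\delta\,m}{(1-\eta)^2}\le\eta\delta(1+6\eta)m .
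\]
The function $\Theta_z(w):=(\Theta(z)-\Theta(w))/(z-w)$ is analytic on the closed unit disc and bounded there by $2/(\eta\delta)$. Since $\Theta(C)=0$, we have $(zI-C)^{-1}=\Theta_z(C)/\Theta(z)$. Von Neumann's inequality \cite{SNF} states that $\|\Theta_z(C)\|\le\max_{|w|=1}|\Theta_z(w)|$ for the contraction $C$. Thus
\[
\|(zI-C)^{-1}\|\le\frac2{\eta\delta}\,e^{\eta\delta(1+6\eta)m}\qquad(|z|=\rho).
\]
The lemma follows from $C^N=\frac1{2\pi i}\oint_{|z|=\rho}z^N(zI-C)^{-1}dz$ and $\rho^{N+1}\le e^{-\eta\delta N}$. \qed

\section{Proofs for section \ref{sec:lower}}\label{app:lower}

We again conjugate by $W$, so that $A$ becomes $X^2$ with $X=S+\frac12e_0e_0^T$. Put
\[
Q(z):=\det(I+zX)=\theta(z/2)/\theta(0).
\]
Then $\det(I+\omega^2X^2)=|Q(i\omega)|^2$ and $\frac d{d\omega}\arg Q(i\omega)=\Re(Q'/Q)(i\omega)=\frac12\Phi(\omega/2)$.

\subsection{Proof of Theorem \ref{thm:class}}

Since $\kappa_*\ge1$, it suffices to prove the lower bound for large $s$. We may assume $\kappa_*<\infty$, so that $P$ has no negative eigenvalue.

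In the present coordinates the chosen operator norm of a matrix $T$ is $\|\Xi T\Xi^{-1}\|$, where $\Xi=I$ for the weighted norm and $\Xi=s^{-1/2}W$ for the plain norm. The singular values of $s^{-1/2}W$ are $(sb_i)^{-1/2}$, and the Gauss weights satisfy $b_i\asymp\min(i,s+1-i)/s^2$ \cite[\S15.3]{Szego}. Writing $\sigma_k$ for the $k$th largest singular value, we have in both cases
\begin{equation}\label{eq:Xi}
\|\Xi^{-1}\|\lesssim1,\qquad \sigma_{j+1}(\Xi)\lesssim(s/j)^{1/2}\quad(1\le j<s).
\end{equation}
With $u=1/\lambda$ and $D:=P-X^2$, the inverse of the preconditioned matrix is
\[
H(u):=(uI+X^2)^{-1}(uI+P)=I+R(u),\qquad R(u):=(uI+X^2)^{-1}D .
\]
Let $\Lambda$ and $\Lambda'$ be the suprema over $u>0$ of the chosen norms of $H(u)$ and $H(u)^{-1}$. Then $\kappa_*=\Lambda\Lambda'$, and $\Lambda,\Lambda'\ge1$ because $H(u)\to I$ as $u\to\infty$.

\emph{Step 1: the determinant of $H$ is far from $1$ at some point.} For $u=\omega^{-2}$ we have $\det(uI+X^2)=4^{-s}\theta(0)^{-2}\psi(\omega/2)$. Let $u_1,u_2,u_3$ correspond to $\omega=4\gamma,\,2\gamma,\,\gamma/2$, so that $u_2=\frac{20}{21}u_1+\frac1{21}u_3$. From \eqref{eq:psi},
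\[
\psi(4\nu)\ge1,\qquad \psi(2\nu)\le\tfrac43,\qquad \psi(\nu/2)\ge\frac{3^{\lfloor s/2\rfloor}}{s+1},
\]
where the last bound keeps only the term $j=\lfloor s/2\rfloor$. Because $P$ has nonnegative real eigenvalues, $\log\det(uI+P)$ is concave in $u$. Hence $d_i:=\log\det H(u_i)$ satisfy
\[
d_2-\tfrac{20}{21}d_1-\tfrac1{21}d_3\ge\tfrac1{21}\log\psi(\nu/2)-\log\tfrac43\ge\frac{\log3}{42}\,s-O(\log s).
\]
So for large $s$ there is $u_*=\omega_*^{-2}$ with $\gamma/2\le\omega_*\le4\gamma$ such that
\begin{equation}\label{eq:det}
|\log\det H(u_*)|\ge s/100 .
\end{equation}

\emph{Step 2: the singular values of $R(u_*)$ decay.} We show that
\begin{equation}\label{eq:sv}
\sigma_k\big(\Xi R(u_*)\Xi^{-1}\big)\lesssim\frac\Lambda s\Big(\frac sk\Big)^5\qquad(1\le k\le s).
\end{equation}
The determinant of $I+zS+t\,e_0e_0^T$ is affine in $t$ and equals $Q(\pm z)$ at $t=\pm z/2$. Hence $\det(I+i\omega S)=\Re Q(i\omega)$. By \eqref{eq:Phi}, $\arg Q(i\omega)$ has derivative in $(0,\frac12]$. The nonzero eigenvalues of $S$ are therefore simple and of the form $\pm i/\omega_n$, where the numbers $\omega_n>0$ are at least $2\pi$ apart.

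Fix an integer $j\ge1$ with $9j+1\le s$. Discard the eigenspaces of the symmetric matrix $-S^2$ for which $\omega_n\le j$ or $|\omega_n-\omega_*|\le j$. Their total dimension is at most $2(3j/(2\pi)+2)\le5j$. Every remaining eigenvalue lies in $[0,j^{-2})$, at distance at least $2j/(\omega_*+j)^3\ge cj/s^3$ from $u_*$. Split $[0,j^{-2})$ into $j$ half-open intervals of length $j^{-3}$, with midpoints $u^{(l)}$. Let $\mathcal E_l$ be the sum of the remaining eigenspaces belonging to the $l$th interval, and put
\[
\mathcal V_l:=(u_*I+S^2)\big(\mathcal E_l\cap\{e_0,e_1\}^\perp\big)\subset\mathcal E_l .
\]
These spaces are mutually orthogonal, and their sum $\mathcal V$ has codimension at most $7j$.

Let $v=(u_*I+S^2)w\in\mathcal V_l$ with $w\in\mathcal E_l\cap\{e_0,e_1\}^\perp$. Then $\|w\|\lesssim s^3j^{-1}\|v\|$. Since $Se_0$ is a multiple of $e_1$, we have $w^TX^2=w^TS^2$, and therefore
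\[
v^TR(u_*)=w^TD=w^T(u^{(l)}I+S^2)\,R(u^{(l)}).
\]
Now $\|(u^{(l)}I+S^2)w\|\le j^{-3}\|w\|$, and $\|R(u)\Xi^{-1}\|\lesssim\Lambda$ for all $u>0$ by \eqref{eq:Xi}. Thus
\[
\|v^TR(u_*)\Xi^{-1}\|\lesssim\Lambda s^3j^{-4}\|v\|\qquad(v\in\mathcal V_l).
\]
Choose an orthonormal basis in each $\mathcal V_l$. This shows that the orthogonal projection of $R(u_*)\Xi^{-1}$ onto $\mathcal V$ has Frobenius norm $\lesssim\Lambda s^{7/2}j^{-4}$. Its $(j+1)$st singular value is smaller by at least a factor $\sqrt j$. The complementary part has rank at most $7j$, so
\[
\sigma_{8j+1}\big(R(u_*)\Xi^{-1}\big)\lesssim\Lambda s^{7/2}j^{-9/2}.
\]
By \eqref{eq:Xi} and the inequality $\sigma_{a+b-1}(T_1T_2)\le\sigma_a(T_1)\sigma_b(T_2)$, we obtain $\sigma_{9j+1}(\Xi R(u_*)\Xi^{-1})\lesssim\Lambda s^4j^{-5}$. Taking $j=\lfloor(k-1)/9\rfloor$ gives \eqref{eq:sv} for $k\ge10$. For $k\le9$ it follows from $\|\Xi R(u_*)\Xi^{-1}\|\le\Lambda+1$.

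\emph{Step 3: conclusion.} Apply $|\det(I+T)|\le\prod_k(1+\sigma_k(T))$ to $H=I+R$ and to $H^{-1}=I-H^{-1}R$, both conjugated by $\Xi$. With \eqref{eq:sv} this yields
\[
|\log\det H(u_*)|\le\sum_{k=1}^s\log\Big(1+O\Big(\frac{\kappa_*}s\Big)\Big(\frac sk\Big)^5\Big)
\le s\int_0^\infty\log\Big(1+O\Big(\frac{\kappa_*}s\Big)t^{-5}\Big)dt\lesssim s\Big(\frac{\kappa_*}s\Big)^{1/5}.
\]
Comparison with \eqref{eq:det} gives $\kappa_*\ge cs$.

\emph{Attainment.} We use the singular values of the Butcher matrix as shifts, in the spirit of \cite{LBMP,Smears}. Let $X^2=PU$ be the polar decomposition, with $P$ symmetric positive definite and $U$ orthogonal. Put $T(\lambda):=I+\lambda X^2$. Then
\[
(I+\lambda P)^{-1}T=(I+\lambda P)^{-1}+\lambda P(I+\lambda P)^{-1}U,\qquad T^{-1}(I+\lambda P)=T^{-1}+(I-T^{-1})U^T .
\]
Hence $\kappa_*\le2(1+2\sup_\lambda\|T(\lambda)^{-1}\|)$ in the weighted norm. The matrix $T(\omega^2)^{-1}$ is the mean of the two matrices $(I+zX)^{-1}$ with $z=\pm i\omega$. By \eqref{eq:defect},
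\[
(I+zX)^{-1}=(1+z/\gamma)^{-1}\Big(I-\frac{\gamma-z}{\gamma+z}\,C\Big)^{-1}(I-C).
\]
So $\|T^{-1}\|\le2\sum_{n\ge0}\|C^n\|$. By $\|C\|\le1$ and Lemma \ref{lem:decay} with $\eta=\frac12$, this sum is at most $4m+O(\delta^{-1}\log\delta^{-1})=O(s)$. \qed

\subsection{Proof of Theorem \ref{thm:count}}

Write $N=N_s$, and take $s$ large enough that $\kappa_*<\infty$. On an eigenvector, the input $\mathbf f$ and the vector $\mathbf y$ of the results of the $N$ solves satisfy $\Gamma(\lambda)\mathbf y=B_1(\lambda)\mathbf f$, and the output is $B_0(\lambda)\mathbf f+B_2(\lambda)\mathbf y$. All four matrices are real polynomials in $\lambda$, and $\Gamma$ is lower triangular with diagonal entries $1+p_j\lambda$. Hence
\[
\det B(\lambda)\prod_{j=1}^N(1+p_j\lambda)=\det\begin{bmatrix}\Gamma&B_1\\-B_2&B_0\end{bmatrix}
\]
is a real polynomial.

The function $\log|\det(B(\lambda)(I+\lambda X^2))|$ takes its values in an interval of length $s\log\kappa_*$. In particular the polynomial has no zero in $[0,\infty)$. It is therefore a constant multiple of $\prod_k(\lambda+\zeta_k^2)$, where $\Re\zeta_k>0$ and the family $(\zeta_k)$ is closed under conjugation. Define
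\[
\Psi(z):=Q(z)\,\frac{\prod_k(z+\zeta_k)}{\prod_j(z+p_j^{-1/2})}.
\]
Then $|\Psi(i\omega)|^2$ is a constant multiple of $|\det(B(\omega^2)(I+\omega^2X^2))|$. The rational function $\Psi$ has no zeros or poles in the closed right half-plane, including at infinity. So $\log|\Psi|$ is harmonic there, and by the maximum principle it stays within $\frac s4\log\kappa_*$ of a constant. The gradient estimate for harmonic functions on a disc of radius $a$ gives
\[
\Re\frac{\Psi'}\Psi(a+i\omega)\le\frac{s\log\kappa_*}{2a}\qquad(a>0).
\]
For $z=a+i\omega$ with $\omega>0$, we have $\Re(z+\zeta_k)^{-1}>0$ and $\Re(z+p_j^{-1/2})^{-1}\le1/(2\omega)$. Therefore
\begin{equation}\label{eq:N}
\frac N{2\omega}\ge\Re\frac{Q'}Q(a+i\omega)-\frac{s\log\kappa_*}{2a}.
\end{equation}

Fix $0<\eta<\frac12$, and take $\omega=(1-\eta)\gamma$ and $a=\eta^2\gamma$. The first term on the right of \eqref{eq:N} is the Poisson integral of the positive function $\omega'\mapsto\frac12\Phi(\omega'/2)$. The Poisson kernel gives mass at least $1-2\eta$ to the interval $|\omega'-\omega|\le\eta\gamma/2$. On this interval $|\omega'|/2\le(1-\eta/2)\nu$, so
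\[
\Phi(\omega'/2)\ge1-\frac1{\psi((1-\eta/2)\nu)}.
\]
As $s\to\infty$, the $j$th term of $\psi((1-\eta/2)\nu)$ in \eqref{eq:psi} tends to $4^{-j}\binom{2j}j(1-\eta/2)^{-2j}$, which is unbounded in $j$. Hence $\psi((1-\eta/2)\nu)\to\infty$, and \eqref{eq:N} becomes
\[
N\ge(1-\eta)(2s+1)\Big[(1-2\eta)(1-o(1))-\frac{\log\kappa_*}{2\eta^2}\Big].
\]
Since $\kappa_*\to1$, we obtain $\liminf N_s/s\ge2(1-\eta)(1-2\eta)$. Letting $\eta\to0$ completes the proof. \qed

\end{document}
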